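# On Path Length in Information-constrained Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an online learner gains from a slowly varying environment when observations are scarce. Suppose that only $n$ of $T$ rounds may be observed, and that the loss of the best action has squared path length at most $V$. The other actions are unrestricted. With $r=T/n$, we show that the minimax regret is of order
$$\min\Big\{T,\ \ T\sqrt{\Lambda/n},\ \ \sqrt{r\Lambda V}+r^{5/4}\Lambda^{3/4}V^{1/4}+r\Lambda\Big\}.$$
This holds up to constants for label efficient prediction, with $\Lambda=\log K$, and up to a logarithm for label efficient bandits, with $\Lambda=K$. The upper bounds come from one reduction. It also covers general bandit convex optimization, with $\Lambda=\tilde O(d^3)$, where the regret depends only on the path length at the single best point. Knowledge of $V$ is unnecessary for prediction and necessary for bandits. When labels have a price, the minimax rate is $V^{1/9}T^{5/9}$. Finally, every hard partial monitoring game has regret $O(S^{1/6}\sqrt T)$ when the outcome changes $S$ times, and this is tight over the class.

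## 1 Introduction

Worst-case regret bounds guard against losses that change arbitrarily from round to round. Two measures are commonly used to describe gentler sequences. The *quadratic variation* measures how far the losses stray from their overall mean (Hazan and Kale, 2010, 2011). The *path length* measures how far they move between consecutive rounds (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Only the second captures slow drift: a loss that creeps from 0 to 1 has quadratic variation of order $T$ and squared path length of order $1/T$.

With full information, Steinhardt and Liang (2014) bounded the regret by the squared path length of the best expert alone. Progress under bandit feedback has been slower. Wei and Luo (2018) obtained $\tilde O(K\sqrt{V_1}+K)$, where $V_1$ is the unsquared path length of the best arm. Bubeck et al. (2019) asked whether squared increments can be used. Zhang (2026) answered this for $\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2$, which requires every arm to move slowly. For convex losses, the worst-case rate $\tilde O(d^{3/2}\sqrt T)$ is due to Bakhtiari et al. (2026), and gradient-variation bounds are available with two evaluations per round (Yu et al., 2026).

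Mitra and Gopalan (2019) asked how slow variation interacts with a limit on information. For label efficient prediction (Cesa-Bianchi et al., 2005), label efficient bandits and partial monitoring, they gave bounds in terms of quadratic variation. Their method predicts each loss by an estimate of its mean. It does not extend to drifting losses, because the latest observation is about $T/n$ rounds old. This paper settles the question for path length. Our contributions are the following.

1. We find the minimax regret of label efficient prediction up to constants, and of label efficient bandits up to a logarithm, for all horizons, budgets, numbers of actions and path lengths (Theorems 3, 5 and 10). The natural guess, which substitutes path length for quadratic variation, is wrong by a polynomial factor.
2. We prove the same upper bound for bandit convex optimization, with no smoothness or strong convexity (Theorem 6). Even without a budget, we know of no earlier bound in the squared path length of the best action for $K$-armed or convex bandits.
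3. We give a parameter-free algorithm for prediction (Theorem 4). For bandits without a budget, we determine the cost of not knowing the path length, up to a logarithm (Proposition 12).
4. We obtain tight rates for revealing action games and for the class of hard partial monitoring games (Theorems 7, 8 and 11).

**Problem Setup and Notation.** An oblivious adversary fixes losses $\ell_1,\dots,\ell_T:\mathcal X\to[0,1]$, with $T\ge2$. In round $t$ the learner chooses $x_t\in\mathcal X$ and decides whether to request a label. Without a request it sees nothing. It may make at most $n$ requests on every run, where $1\le n\le T$, and we write $r=T/n$. We consider three games.

- *Label efficient prediction:* $\mathcal X=[K]$ with $K\ge2$, and the label is the vector $\ell_t$.
- *Label efficient bandits:* $\mathcal X=[K]$, and the label is $\ell_t(x_t)$.
- *Label efficient convex bandits:* $\mathcal X\subset\mathbb R^d$ is a convex body, the losses are convex, and the label is $\ell_t(x_t)$.

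The regret against $x$ is $R_T(x)=\mathbb E\sum_t(\ell_t(x_t)-\ell_t(x))$. For $p\in[1,2]$, the path length of $x$ is
$$V_p(x)=\sum_{t=2}^T|\ell_t(x)-\ell_{t-1}(x)|^p .$$
The minimax regret $\mathfrak R_p(T,n,V)$ is the infimum over learners of the supremum of $R_T(x)$ over sequences and actions with $V_p(x)\le V$. In our lower bounds, $x$ is a best action in hindsight.

Cut time into consecutive *windows* $W$ of length $w$, the last possibly shorter. Let $\bar\ell_W$ be the average loss on $W$. The *local quadratic variation* is
$$Q_w(x)=\sum_W\sum_{t\in W}\big(\ell_t(x)-\bar\ell_W(x)\big)^2 .$$
The usual quadratic variation is $Q(x)=Q_T(x)$. Refining the windows cannot increase $Q_w$, and
$$Q_w(x)\le\min\{Q(x),\ w^pV_p(x)\}.\tag{1}$$
For the second bound, the oscillation $o\le1$ of $\ell_t(x)$ on a window satisfies $o^2\le o^p\le w^{p-1}\sum|\ell_t(x)-\ell_{t-1}(x)|^p$, where the sum is over increments inside that window.

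We write $\langle q,f\rangle$ for the mean of $f$ under $q$. The letters $c,C$ denote positive absolute constants.

## 2 Key Ideas and Algorithms

**Base Learners.** We reduce to a problem with no budget and no notion of drift. It lasts at most $n$ steps and has fixed losses $F_1,F_2,\dots:\mathcal X\to[0,1]$, which are convex in the convex game. In step $j$ the learner chooses a distribution $q_j$, and $X_j\sim q_j$ is drawn. A random function $Y_j:\mathcal X\to[-1,1]$ is drawn independently of $X_j$ given the past, with
$$\mathbb E[Y_j(x)\mid\text{past}]=F_j(x)-c_j\quad\text{for all }x .$$
The number $c_j$ is determined by the past. The learner sees $Y_j$ in the prediction game, and only $(X_j,Y_j(X_j))$ in the bandit games.

A *base learner of complexity* $\Lambda\ge1/2$ takes any $\beta\in(0,1/2]$ as input and guarantees, for every $x$,
$$\mathbb E\sum_j\big(\langle q_j,F_j\rangle-F_j(x)\big)\le\frac\Lambda\beta+\beta\,\mathbb E\sum_j\langle q_j,Y_j^2\rangle.\tag{2}$$
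Our task is to cancel the last term without being able to predict the losses.

**Comparing Two Samples.** Draw $X,X'$ independently from $q$ and play them in two nearby rounds $a,b$. The difference $\ell_a(X)-\ell_b(X')$ estimates the loss of $X$ up to a constant. Expanding the squares gives
$$\mathbb E\big(\ell_a(X)-\ell_b(X')\big)^2=\big\langle q,(\ell_a-\ell_b)^2\big\rangle+2\operatorname{Cov}_q(\ell_a,\ell_b).\tag{3}$$
The first term measures change in the losses, and the second measures persistence. We cancel them separately.

**Corrections.** Adding a multiple of $(\ell_a-\ell_b)^2$ to the loss moves the first term from the learner's actions to the comparator. Corrections of this kind appear in Hazan and Kale (2010), Steinhardt and Liang (2014) and Wei and Luo (2018). The correction is not convex in the action. Its sum with $(\ell_a+\ell_b)/2$ is convex, however, which lets us treat convex bandits.

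**Bets.** Persistence can be turned into profit. After seeing $\ell_a(X)$, switch to $X'$ with probability $\kappa\ell_a(X)$. This changes the expected loss in a later round $b$ by exactly $-\kappa\operatorname{Cov}_q(\ell_a,\ell_b)$.

The move is a form of the bias towards the last arm introduced by Bubeck et al. (2019) and reanalysed by Zhang (2026). Related cancellations are used for queried hints by Bhaskara et al. (2023) and Russo et al. (2024). Under a budget, each label carries the estimation error of about $r$ rounds, so the bet must be held for about $\beta r$ rounds. This is the time scale at which variation matters.

### 2.1 Main Algorithm

Given $\beta\in(0,1/12]$, let $B$ be the least power of two that is at least $2r$. Let $w$ be the least power of two that is at least $\max\{2,12\beta B\}$, and put $\kappa=12\beta B/w$. Then $\kappa\le1$, $w$ divides $B$, and $w\le\max\{2,96\beta r\}$.

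> **Algorithm 1 (Compare, Correct or Bet).** Cut time into epochs of length $B$, and play arbitrarily in an incomplete last epoch. Run the base learner with parameter $\beta$, one step per epoch. In epoch $j$:
>
> 1. Draw $X,X'$ independently from $q_j$.
> 2. Draw a round $a$ uniformly from the epoch. Draw $b$ uniformly from the opposite half of the window containing $a$.
> 3. Choose one of three modes uniformly. Play $X$ in every round, except as stated.
>    - *Compare.* Play $X'$ in round $b$. Label $a$ and $b$. Set $Y_j(x)=\ell_a(x)-\ell_b(X')$.
>    - *Correct.* Label $a$ and $b$. Set $Y_j(x)=2\beta(\ell_a(x)-\ell_b(x))^2$.
>    - *Bet.* Label $a'=\min\{a,b\}$. With probability $\kappa\ell_{a'}(X)$, play $X'$ throughout the second half of that window. Set $Y_j=0$.
> 4. Pass $Y_j$ to the base learner, or $(X,Y_j(X))$ under bandit feedback.

The algorithm uses at most $2T/B\le n$ labels. Under bandit feedback, the labels determine $Y_j(X)$ in every mode.

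## 3 Results and Analysis

We first describe a single epoch. All proofs are in the appendices. Let $\bar\ell_j$ be the average loss in epoch $j$, let $\mathbb E_j$ condition on earlier epochs, and put
$$s_j(x)=\mathbb E_{a,b}\big(\ell_a(x)-\ell_b(x)\big)^2,\qquad D_j=\mathbb E_{a,b}\operatorname{Cov}_{q_j}(\ell_a,\ell_b).$$

**Lemma 1.** *In epoch $j$ of Algorithm 1:*

1. *$Y_j$ is valid feedback for the loss $F_j=\frac13(\bar\ell_j+2\beta s_j)$. This loss takes values in $[0,1]$, and it is convex if the $\ell_t$ are.*
2. *$\mathbb E_j\langle q_j,Y_j^2\rangle\le\frac23\big(\langle q_j,s_j\rangle+D_j\big)$.*
3. *The conditional expected loss of the learner is $B\big(\langle q_j,\bar\ell_j\rangle-2\beta D_j\big)$.*

Combining the lemma with (2) gives our main inequality.

**Theorem 2.** *With a base learner of complexity $\Lambda$, Algorithm 1 satisfies, for every loss sequence and every $x$,*
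$$R_T(x)\le\frac{16\,r\Lambda}{\beta}+8\beta\,Q_w(x).\tag{4}$$

Replacing $Q_w$ by $Q$ gives bounds of the type proved by Mitra and Gopalan (2019). Theorem 2 says more: movement on time scales longer than $w$ is free. The window shrinks with the learning rate, and this coupling produces a new rate. Define
$$\Psi_p(\Lambda)=\min\Big\{T,\ \ T\sqrt{\Lambda/n},\ \ \sqrt{r\Lambda V}+\big(r^{2p+1}\Lambda^{p+1}V\big)^{\frac1{p+2}}+r\Lambda\Big\}.$$

**Theorem 3.** *If a base learner of complexity $\Lambda$ exists, then $\mathfrak R_p(T,n,V)\le C\,\Psi_p(\Lambda)$ for all $p\in[1,2]$ and $V\ge0$. For label efficient prediction one may take $\Lambda=\log K$.*

The middle summand equals $r\Lambda^{2/3}V^{1/3}$ for $p=1$ and $r^{5/4}\Lambda^{3/4}V^{1/4}$ for $p=2$. It is the largest of the three exactly when $\Lambda r^{1-p}\le V\le\Lambda r^3$.

For example, fix $K$, take $n=T^{2/3}$, and let the best expert move by $T^{-1/2}$ per round, so that $V_2\le1$. Its quadratic variation can be of order $T$, and bounds based on that quantity give $T^{2/3}$. Theorem 3 gives $T^{5/12}$. The guess $\sqrt{rV}+r$ would give $T^{1/3}$, but Section 5 shows that $T^{5/12}$ is optimal under the constraint $V_2\le1$.

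**Parameter-Free Algorithms.** Theorem 3 tunes $\beta$ using $V$. Mitra and Gopalan asked whether bounds that depend on the best expert can be obtained without such knowledge. Chen et al. (2021) achieved this when every round is observed. A budget adds a difficulty, because the duration of the bet must also be learned. We handle it by nesting exponential weights across time scales.

**Theorem 4.** *For label efficient prediction, there is an algorithm with inputs $T,n,K$ only that satisfies (4) for all $\beta\in(0,1/12]$ simultaneously. Here $w=w(\beta)$ is as in Section 2.1, and $\Lambda=O(\log^3T\,\log(KT))$. In particular, its regret against every expert $x$ is $O(\Psi_p(\Lambda))$ with $V=V_p(x)$, for all $p\in[1,2]$.*

## 4 Slowly Varying Losses in Other Information-Constrained Games

### 4.1 Label Efficient Bandits

For bandits only the base learner changes. We use the log-barrier regularizer, as in Wei and Luo (2018).

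**Theorem 5.** *For label efficient bandits, Theorems 2 and 3 hold with $\Lambda=K\log(en)$.*

When $n=T$, the middle summand of $\Psi_p$ is a weighted geometric mean of the other two. The regret against any arm with $V_2(x)\le V$ is then
$$O\big(\sqrt{KV\log T}+K\log T\big).$$
This strengthens the tuned bound of Zhang (2026) from the largest increment over all arms to the increment of the comparator. It improves the best-arm bound of Wei and Luo in both the power of the increments and the dependence on $K$.

### 4.2 Label Efficient Convex Bandits

**Theorem 6.** *For label efficient convex bandits on any convex body in $\mathbb R^d$, Theorems 2 and 3 hold with $\Lambda=O(d^3\log^4(2dn))$. In particular, when $n=T$, the regret against any $x$ with $V_2(x)\le V$ is $\tilde O(d^{3/2}\sqrt V+d^3)$.*

The hypothesis concerns a single scalar sequence. Away from $x$, the convex losses may change arbitrarily. Since $V_2(x)\le4Q(x)\le4\sum_t\ell_t(x)$, the same statement holds when $V$ bounds the quadratic variation or the total loss of $x$.

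The worst-case rate $d^{3/2}\sqrt T$ is due to Bakhtiari et al. (2026). We need the second-moment form (2), which we prove directly. The proof uses Gaussian surrogate losses in the manner of Bubeck et al. (2017) and Fokkema et al. (2024). The regularizer combines a weighted entropy with a log-determinant barrier. This base learner takes time exponential in $d$.

### 4.3 Partial Monitoring

#### 4.3.1 Revealing Action Games

Now remove the budget from label efficient prediction and charge 1 per label. The objective is $R_T(x)+\mathbb EN$, where $N$ is the number of labels. Upper bounds carry over to games with a revealing action, because playing that action in a labelled round adds at most 1 to the loss.

**Theorem 7.** *Fix $K$, and let $p\in[1,2]$ and $1\le V\le T$. Some learner guarantees, whenever $V_p(x)\le V$,*
$$R_T(x)+\mathbb EN=O(R_*),\qquad R_*=\big(T^{2p+1}V\big)^{\frac1{3p+3}}.$$

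The rate is $V^{1/6}T^{1/2}$ for $p=1$ and $V^{1/9}T^{5/9}$ for $p=2$. Both equal the classical $T^{2/3}$ at $V=T$.

#### 4.3.2 Hard Partial Monitoring Games

In a finite game, action $i\in[K]$ and outcome $y$ produce the loss $L(i,y)\in[0,1]$ and the signal $H(i,y)$. We assume that there is a set $\mathcal A$ containing an optimal action for every distribution on outcomes, together with functions $g_i$ and $g_0$ such that
$$\sum_{j=1}^K g_i\big(j,H(j,y)\big)=L(i,y)-g_0(y)\qquad\text{for all }i\in\mathcal A\text{ and all }y.\tag{5}$$
This is global observability, which holds in all easy and hard games (Bartók et al., 2014). It includes the condition $L=WH$ used by Mitra and Gopalan.

**Theorem 8.** *Consider a game satisfying (5), and let $1\le S\le T$. Some learner has regret $O(S^{1/6}\sqrt T)$ on every outcome sequence with at most $S$ changes. The constant depends only on the game.*

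## 5 Lower Bounds

Our instances consist of rare *bumps*: the loss of an arm rises from 0 to 1 over $\tau$ rounds and then falls back. Longer bumps use less path length. They also help the learner, who can avoid the rest of a bump after a label reveals it. Balancing these effects gives the middle summand of $\Psi_p$. The testing arguments follow Cesa-Bianchi et al. (2005) and Gerchinovitz and Lattimore (2016).

We first give a lemma about random sequences and then choose its parameters. Put $\Lambda_0=\log K$ for prediction and $\Lambda_0=K$ for bandits. Let $\mathrm{Reg}$ be the realized regret against a best arm.

**Lemma 9.** *Let $\tau\le T/2$ be a positive integer, and let $\rho\in(0,\frac12]$ and $\Delta\in(0,\frac12]\cup\{1\}$ satisfy $n\rho\Delta^2\le\Lambda_0/64$. Put $m=\lfloor T/(2\tau)\rfloor$ and $M=\lceil8\rho m\rceil$. There is a random loss sequence with the following properties.*

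1. *Every best arm has $V_p\le2M\tau^{1-p}$. If $\Delta=1$, it has $V_p=0$.*
2. *Any learner, using any random number $N$ of labels, satisfies*
$$\mathbb E\,\mathrm{Reg}\ge\frac{\rho\Delta T}4\Big(\frac18-\mathbb P(N>n)\Big)_+-\rho\tau\,\mathbf 1\{\tau>1\}\,\mathbb EN .$$

**Theorem 10.** *For label efficient prediction and label efficient bandits, $\mathfrak R_p(T,n,V)\ge c\,\Psi_p(\Lambda_0)$ for all $p\in[1,2]$ and $V\ge0$. For convex bandits on any convex body, the same holds with $\Lambda_0=\log2$.*

Thus Theorem 3 is tight up to constants, and Theorem 5 up to a factor $O(\log(en))$. Theorem 6 is tight in $T$, $n$ and $V$, up to logarithms.

**Theorem 11.** *The rate in Theorem 7 is optimal for $V_0\le V\le T$, where $V_0$ depends only on $K$. There is also a game satisfying (5), with three actions and four outcomes, whose minimax regret under $S$ changes is at least $cS^{1/6}\sqrt T$ for all $C\le S\le T$.*

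Finally, Theorem 4 has no analogue for bandits. The proof adapts an argument of Lattimore (2015).

**Proposition 12.** *Let $R_0\ge K$, and let $V\le T/2$ be a positive integer. Suppose a bandit algorithm has regret at most $R_0$ whenever some best arm has constant loss. Then its regret is at least $KV/(400R_0)-R_0$ on some sequence in which every arm has $V_p\le V$.*

For $n=T$ and $R_0\ge192\Lambda$, Theorem 5 with $\beta=16\Lambda/R_0$ gives regret $R_0+O(KV\log T/R_0)$ for every $V$. Varying $\beta$ therefore traces the optimal trade-off, up to a logarithm.

## 6 Conclusion

Under a label budget, the relevant measure of difficulty is the comparator's variation within short windows. This leads to tight path length bounds for prediction, bandits and revealing action games, and the same reduction applies to convex losses.

Several questions remain. Our guarantees hold in expectation against oblivious adversaries. The convex base learner is inefficient, although any efficient learner satisfying (2) could replace it, and we have not shown that its dependence on $d$ is optimal. Theorems 8 and 11 identify the worst rate among hard games, and a game-by-game classification remains open.

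## References

- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- S. Bubeck, R. Eldan and Y. T. Lee. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Bubeck, Y. Li, H. Luo and C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.
- L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
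- C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- E. Hazan and S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. *Machine Learning*, 2010.
- E. Hazan and S. Kale. Better algorithms for benign bandits. *JMLR*, 2011.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- S. Mitra and A. Gopalan. On adaptivity in information-constrained online learning. arXiv:1910.08805, 2019.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- M. Russo et al. Online learning with sublinear best-action queries. arXiv:2407.16355, 2024.
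- J. Steinhardt and P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- H. Yu, Y.-H. Yan and P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.

## A Main Proofs

**Proof of Lemma 1.** Each of $a$ and $b$ is uniform on the epoch. The function $Y_j$ takes values in $[-1,1]$, does not depend on $X$, and satisfies
$$\mathbb E_jY_j(x)=F_j(x)-\tfrac13\langle q_j,\bar\ell_j\rangle .$$
We have $F_j=\frac13\mathbb E_{a,b}\,\varphi(\ell_a,\ell_b)$, where $\varphi(u,v)=\frac{u+v}2+2\beta(u-v)^2$. So $F_j$ is deterministic and takes values in $[0,1]$. The function $\varphi$ is convex, and its partial derivatives on $[0,1]^2$ are at least $\frac12-4\beta>0$. Its composition with two convex losses is therefore convex. This proves the first claim.

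By (3), the conditional mean of $\langle q_j,Y_j^2\rangle$ in the Compare mode is $\langle q_j,s_j\rangle+2D_j$. It is at most $\langle q_j,s_j\rangle$ in the Correct mode, and zero in the Bet mode. Averaging proves the second claim.

Without the switch in the Bet mode, every action would have law $q_j$, and the expected loss would be $B\langle q_j,\bar\ell_j\rangle$. Given the window, $a'=\min\{a,b\}$ and $b'=\max\{a,b\}$ are independent and uniform on its two halves. The switch therefore adds
$$\frac13\cdot\frac w2\cdot\kappa\,\mathbb E_j\big[\ell_{a'}(X)\big(\ell_{b'}(X')-\ell_{b'}(X)\big)\big]=-\frac{w\kappa}6D_j=-2\beta BD_j .\qquad\square$$

**Proof of Theorem 2.** Substitute the first two claims of Lemma 1 into (2) and multiply by 3. The term $2\beta\langle q_j,s_j\rangle$ appears on both sides and cancels, leaving
$$\mathbb E\sum_j\big(\langle q_j,\bar\ell_j\rangle-2\beta D_j-\bar\ell_j(x)\big)\le\frac{3\Lambda}\beta+2\beta\sum_js_j(x).$$
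By the third claim, $B$ times the left side is the regret over the complete epochs.

Since $a$ and $b$ share a window $W$, we have $(\ell_a-\ell_b)^2\le2(\ell_a-\bar\ell_W)^2+2(\ell_b-\bar\ell_W)^2$. Hence
$$B\sum_js_j(x)\le4Q_w(x).\tag{6}$$
The incomplete epoch costs at most $B\le B\Lambda/\beta$. Using $B\le4r$ gives (4). $\square$

**Proof of Theorem 3.** By (1) and (4),
$$R_T(x)\le C\big(r\Lambda/\beta+\beta V+\beta^{p+1}r^pV\big).$$
Take
$$\beta=\min\Big\{\tfrac1{12},\ \sqrt{r\Lambda/V},\ \big(\Lambda r^{1-p}/V\big)^{1/(p+2)}\Big\}.$$
Each of the last two terms is then at most $r\Lambda/\beta$, which gives the third entry of $\Psi_p$.

If $\Lambda\le n$, use $Q_w\le T$ and $\beta=\min\{1/12,\sqrt{\Lambda/n}\}$ to obtain the second entry. If $\Lambda>n$, the trivial bound $T$ is smaller than the second entry.

For prediction, take $q_j(i)\propto\exp(-\beta\sum_{s<j}Y_s(i))$. The inequality $e^{-z}\le1-z+z^2$ for $z\ge-1$ gives the standard bound
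$$\sum_j\big(\langle q_j,Y_j\rangle-Y_j(x)\big)\le\frac{\log K}\beta+\beta\sum_j\langle q_j,Y_j^2\rangle .$$
Taking expectations gives (2). $\square$

## B Parameter-Free Algorithms

**Proof of Theorem 4.** Put $J=1+\lceil\log_2T\rceil$. In this proof, the epoch length $B$ is the least power of two that is at least $(J+2)r$, so $B\le4Jr$. For $k\in[J]$, set
$$\beta_k=\frac{2^{-k}}{4J},\qquad w_k=\max\{2,2^{-k}B\},\qquad\kappa_k=\frac{2^{-k}B}{w_k},\qquad\delta=\beta_J .$$

*The potential.* For $G\in\mathbb R^{[K]\times[J]}$, define $\Phi_1(G)=-\beta_1^{-1}\log\big(\frac1K\sum_ie^{-\beta_1G(i,1)}\big)$ and
$$\Phi_k(G)=-\frac1{\beta_k}\log\Big((1-\delta)e^{-\beta_k\Phi_{k-1}(G)}+\frac\delta K\sum_ie^{-\beta_kG(i,k)}\Big).$$
The lopsided prior is an idea of Even-Dar et al. (2008). Write $\Phi=\Phi_J$. Then $\Phi(0)=0$ and $\Phi_k\le\Phi_{k-1}+2\delta/\beta_k$. Consequently, for all $i$ and $l$,
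$$\Phi(G)\le G(i,l)+\frac{\log(K/\delta)}{\beta_l}+4.\tag{7}$$

The gradient $\pi=\nabla\Phi(G)$ is a distribution on pairs $(i,l)$. Let $\Pi_k$ be its mass on $\{l\le k\}$. Its conditional law on that set is $\pi^k=\nabla\Phi_k(G)$. Let $q^k$ be the marginal of $\pi^k$ on experts, and put $q=q^J$.

We claim that, for $0\le F\le2$,
$$\Phi(G+F)-\Phi(G)\ge\langle\pi,F\rangle-\sum_k\beta_k\Pi_k\operatorname{Var}_{\pi^k}(F).\tag{8}$$
Let $\theta^k$ be the normalized weights inside the logarithm defining $\Phi_k$, with $\theta^k_0$ the weight of $\Phi_{k-1}$ and $\theta_0^1=0$. Differentiating twice in direction $F$ gives
$$-\Phi_k''=-\theta_0^k\Phi_{k-1}''+\beta_kv_k .$$
Here $v_k$ is the variance under $\theta^k$ of the values $\langle\pi^{k-1},F\rangle,F(1,k),\dots,F(K,k)$. By the law of total variance, $v_k\le\operatorname{Var}_{\pi^k}(F)$. Unrolling the recursion gives, for any numbers $z_k$,
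$$-\Phi''\le\sum_k\beta_k\sum_{i,\ l\le k}\pi(i,l)\big(F(i,l)-z_k\big)^2 .$$
Along the segment from $G$ to $G+F$, each entry of $\theta^k$ grows by a factor of at most $e^{2\beta_k}$. Each entry of $\pi$ therefore grows by a factor of at most $e^{1/2}<2$. Taylor's theorem, with $z_k=\langle\pi^k,F\rangle$ evaluated at $G$, proves (8).

*The algorithm.* Start from $G=0$, and do the following in each epoch.

1. Draw $a$ uniformly from the epoch. For each $k$, draw $b_k$ uniformly from the opposite half of the length-$w_k$ window containing $a$. Label these rounds.
2. Independently, draw $k$ uniformly from $[J]$, a uniform window of length $w_k$ in the epoch, and a uniform round $a'$ in its first half. Label $a'$.
3. Play from $q$, except in the second half of that window. There, play expert $i$ with probability $q(i)+\kappa_k\Pi_kq^k(i)\big(\langle q^k,\ell_{a'}\rangle-\ell_{a'}(i)\big)$.
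4. At the end of the epoch, add $F(i,l)=\ell_a(i)+\xi(i,l)$ to $G$, where $\xi(i,l)=2\sum_{k\ge l}\beta_k(\ell_a(i)-\ell_{b_k}(i))^2$.

Step 3 defines a distribution because $q\ge\Pi_kq^k$ and $\kappa_k\le1$. At most $(J+2)T/B\le n$ labels are used.

*The regret.* Define $s^k$ and $D^k$ as in Section 3, using windows of length $w_k$ and the distribution $q^k$. As in Lemma 1, the expected loss in the epoch is
$$B\langle q,\bar\ell\rangle-\frac1J\sum_k\frac{w_k}2\kappa_k\Pi_kD^k=B\Big(\langle q,\bar\ell\rangle-2\sum_k\beta_k\Pi_kD^k\Big).$$
Since $0\le\xi\le1$ and $\sum_k\beta_k\le1/4$, the sum in (8) is at most
$$2\sum_k\beta_k\Pi_k\operatorname{Var}_{q^k}(\ell_a)+\tfrac12\langle\pi,\xi\rangle .$$
The left side of (3) is at least the sum of the two variances, so $2\,\mathbb E\operatorname{Var}_{q^k}(\ell_a)\le\langle q^k,s^k\rangle+2D^k$. Also $\frac12\mathbb E\langle\pi,\xi\rangle=\sum_k\beta_k\Pi_k\langle q^k,s^k\rangle$. It follows that the expected loss in the epoch is at most $B$ times the expected increase of $\Phi$.

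Sum over epochs, and use (6), (7) and $Q_{w_k}\le Q_{w_l}$ for $k\ge l$. For every $l\in[J]$,
$$R_T(i)\le B\Big(\frac{\log(K/\delta)}{\beta_l}+5\Big)+16\beta_lQ_{w_l}(i).$$
Given $\beta$, take the least $l$ with $2^{-l}\le4\beta/J$. If $l>J$, then $J/\beta>T$ and the claim is trivial. Otherwise $w_l\le w(\beta)$ and $\beta/(2J^2)\le\beta_l\le\beta/J^2$. This gives (4) with $\Lambda=O(J^3\log(KT))$. The last assertion follows by choosing $\beta$ as in Theorem 3. $\square$

## C Proofs for Section 4

### C.1 Label Efficient Bandits

**Proof of Theorem 5.** Run follow-the-regularized-leader with regularizer $-\beta^{-1}\sum_i\log q(i)$ and estimates $Y_j(X_j)\mathbf 1\{X_j=i\}/q_j(i)$. Their conditional means are $F_j(i)-c_j$.

With $z=\beta Y_j(X_j)\in[-\frac12,\frac12]$, the stability term of step $j$ is at most
$$\frac1\beta\sup_{u>0}\big\{(1-u)z-(u-1-\log u)\big\}=\frac{z-\log(1+z)}\beta\le\beta Y_j(X_j)^2 .$$
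Compare with the distribution that puts mass $1-1/n$ on $x$ and spreads the rest uniformly. Its regularization cost is at most $K\log n/\beta$. Its total loss exceeds that of $x$ by at most 1. This gives (2) with $\Lambda=K\log(en)$. $\square$

### C.2 Label Efficient Convex Bandits

We begin with a lower bound on a convex function that remains valid far from the sampling distribution.

**Lemma 13.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz, and let $Z$ be standard Gaussian. Put $g=\mathbb E[f(Z)Z]$ and $\Gamma=\mathbb E[f(Z)(ZZ^\top-I)]$. Then $\Gamma\succeq0$. For $L\ge1$ and all $u,t\in\mathbb R^d$ with $|t|\le L^{-1/2}$,*
$$f(u)\ge\mathbb Ef(Z)+g\cdot u+t^\top\Gamma u-2\operatorname{tr}\Gamma-CG(|u|+\sqrt d)e^{-L/4}.$$

**Proof.** By mollification we may assume that $f$ is smooth with bounded Hessian. Gaussian integration by parts gives $g=\mathbb E\nabla f(Z)$ and $\Gamma=\mathbb E\nabla^2f(Z)\succeq0$.

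Let $D(z)=f(u)-f(z)-\nabla f(z)\cdot(u-z)$, so that $0\le D(z)\le2G|u-z|$. Integration by parts also gives
$$\mathbb E[(1+t\cdot Z)D(Z)]=f(u)-\mathbb Ef(Z)-g\cdot u-t^\top\Gamma u+\mathbb E[(1+t\cdot Z)\operatorname{tr}\nabla^2f(Z)].$$
The left side is at least $-2G\,\mathbb E[(1+t\cdot Z)_-|u-Z|]$. The last term on the right is at most $2\operatorname{tr}\Gamma$ plus
$$\mathbb E[(t\cdot Z-1)_+\operatorname{tr}\nabla^2f(Z)]=\mathbb E\big[\nabla f(Z)\cdot\big((t\cdot Z-1)Z-t\big)\mathbf 1\{t\cdot Z>1\}\big].$$
Both error terms are supported on $\{|t\cdot Z|>1\}$, which has probability at most $2e^{-L/2}$. Cauchy–Schwarz completes the proof. $\square$

**Proof of Theorem 6.** We construct a base learner in four steps.

*Step 1: Discretization.* By John's theorem, assume that $\mathbb B\subset\mathcal X\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball. Put $\varepsilon=1/(4n)$, $\mathcal X_1=(1-\varepsilon)\mathcal X$ and $\mathcal X_2=(1-2\varepsilon)\mathcal X$. Then $\mathcal X_2+\varepsilon\mathbb B\subset\mathcal X_1$ and $\mathcal X_1+\varepsilon\mathbb B\subset\mathcal X$. Subgradients of $F_j$ on $\mathcal X_1$ have norm at most $1/\varepsilon$. So $F_j$ agrees on $\mathcal X_1$ with a convex $(1/\varepsilon)$-Lipschitz function $f_j$ on $\mathbb R^d$.

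Let $\mathcal N\subset\mathcal X_2$ be an $\varepsilon^2$-net that contains the $2d$ points $\pm e_i/2$ and has $\log|\mathcal N|=O(d\log(2dn))$. Let $\lambda$ be the equal mixture of the uniform distributions on $\mathcal N$ and on those $2d$ points. Let $\mathcal S$ be the set of distributions $\nu$ on $\mathcal N$ with $\nu\ge\varepsilon\lambda$.

Given $x\in\mathcal X$, choose $y^*\in\mathcal N$ nearest to $(1-2\varepsilon)x$, and put $\nu^*=(1-\varepsilon)\delta_{y^*}+\varepsilon\lambda$. Then
$$\langle\nu^*,F_j\rangle\le F_j(x)+4\varepsilon\quad\text{for all }j.\tag{9}$$

*Step 2: The regularizer.* Put $h=\log(2|\mathcal N|/\varepsilon)$ and $\psi(u)=u(h+\log(1/u))$. On $\mathcal S$ we have $h\nu_y\le\psi(\nu_y)\le2h\nu_y$. For $A\succ0$ and $z\in\mathbb R^d$, define
$$\omega(y)=\sqrt{1+|Ay-z|^2},\qquad\mathcal R(\nu;A,z)=\frac hd\log\det A-\sum_y\psi(\nu_y)\,\omega(y).$$
This is convex in $\nu$ and concave in $(A,z)$. Because of the mass on $\pm e_i/2$, it tends to $-\infty$, uniformly in $\nu$, as $(A,z)$ leaves compact subsets of its domain.

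Fix $\nu$, let $(A,z)$ be a maximizer, and write $\xi=Ay-z$. By polar decomposition, the pair also maximizes over all matrices of positive determinant. Perturbing $\xi$ by translations and by linear maps near the identity gives
$$\sum_y\psi(\nu_y)\frac\xi\omega=0,\qquad\sum_y\psi(\nu_y)\frac{\xi\xi^\top}\omega=\frac hdI.\tag{10}$$
Since $|\xi|^2/\omega\ge\omega-1$, taking traces gives $\mathbb E_\nu\omega\le2$.

Put $\mu=\mathbb E_\nu y$ and $v(y)=A(y-\mu)/\omega(y)$, so that $\omega v=\xi-\mathbb E_\nu\xi$. Then
$$|v|\le3,\qquad\mathbb E_\nu[\omega v]=0,\qquad\mathbb E_\nu[\omega vv^\top]\succeq\frac I{2d}.\tag{11}$$
The first bound uses $|\mathbb E_\nu\xi|\le2$. For the last, use $\nu_y\ge\psi(\nu_y)/(2h)$ and expand; the cross terms vanish by (10).

We also need crude bounds. Since $\nu(\pm e_i/2)\ge\varepsilon/(4d)$,
$$\|A\|\le\sum_i\big(\omega(e_i/2)+\omega(-e_i/2)\big)\le8d/\varepsilon .$$
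Hence $\omega\le3+16d^2/\varepsilon$ on $\mathcal N$. The last part of (11) gives $\|A^{-1}\|\le(2d)^{3/2}$. The bound on $\|A\|$, and a comparison with $(I/d,0)$, give
$$-h(3+\log d)\le\max_{A,z}\mathcal R(\nu;A,z)\le h\log(8d/\varepsilon).\tag{12}$$

*Step 3: Sampling.* Let $L\ge1$. Call a quantity *negligible* if its absolute value is at most $(2dnL)^Ce^{-L/C}$. Put $\gamma=1/(3\sqrt L)$ and $\sigma=\gamma/(4d)$. For standard Gaussian $Z$, define
$$\tilde X=\mu+\sigma A^{-1}Z,\qquad k_y(Z)=v(y)\cdot Z+\gamma\big((v(y)\cdot Z)^2-|v(y)|^2\big).$$
For a convex $(1/\varepsilon)$-Lipschitz function $f$, let
$$m_f(y)=\frac{\omega(y)}\sigma\,\mathbb E[f(\tilde X)k_y(Z)].$$
Apply Lemma 13 to $f(\mu+\sigma A^{-1}\cdot)$, with $u=\omega v/\sigma$ and $t=\gamma v$. This gives
$$f(y)\ge\mathbb Ef(\tilde X)+m_f(y)-2\operatorname{tr}\Gamma-\text{negligible}.$$
By (11) and $\Gamma\succeq0$, we have $\langle\nu,m_f\rangle\ge\frac\gamma{2d\sigma}\operatorname{tr}\Gamma=2\operatorname{tr}\Gamma$. Therefore, for all $y\in\mathcal N$,
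$$\mathbb Ef(\tilde X)-f(y)\le\langle\nu,m_f\rangle-m_f(y)+\text{negligible}.\tag{13}$$

We claim that the event
$$\mathcal E=\big\{\tilde X\in\mathcal X_1,\ \ |Z|^2\le dL,\ \ \mathbb E_{y\sim\nu}[\omega(y)k_y(Z)^2]\le73L\big\}$$
fails with negligible probability. There are three conditions to check.

- Take $f=\operatorname{dist}(\cdot,\mathcal X_2)$ in (13) and average over $y\sim\nu$. Then $\mathbb Ef(\tilde X)$ is negligible, while $f\ge\varepsilon$ outside $\mathcal X_1$.
- The second condition fails with probability at most $2de^{-L/2}$.
- If $|v(y)\cdot Z|\le3\sqrt L$, then $|k_y|\le6\sqrt L$. Such $y$ contribute at most $72L$ to the third condition. The remaining contribution has negligible mean, by the Gaussian tail bound and Cauchy–Schwarz, so Markov's inequality applies.

The learner's distribution $q$ is the law of $\tilde X$ conditioned on $\mathcal E$.

*Step 4: Updates.* Put $\eta=\beta\sigma^2/(73L)$. In step $j$, take a saddle point $(\nu_j;A_j,z_j)$ of
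$$\mathcal L_j(\nu;A,z)=\eta\Big\langle\nu,\sum_{s<j}\hat m_s\Big\rangle+\mathcal R(\nu;A,z),$$
minimizing over $\nu\in\mathcal S$ and maximizing over $(A,z)$. One exists by Step 2 and the minimax theorem. Call its value $U_j$.

Construct $q_j$ as in Step 3, and recover $Z_j$ from $X_j$. With $\omega$ and $k_y$ those of step $j$, set
$$\hat m_j(y)=\frac{\omega(y)}\sigma\,Y_j(X_j)\,k_y(Z_j).$$
On $\mathcal E$ we have $|k_y|\le6d\sqrt L$, and so $\eta|\hat m_j|\le\omega$.

The distribution $\nu_j$ minimizes $\mathcal L_j(\cdot\,;A_j,z_j)$, whose Bregman divergence is a weighted relative entropy. Hence
$$\begin{aligned}U_{j+1}-U_j&\ge\inf_{\nu\ge0}\sum_y\Big[\omega(y)\Big(\nu_y\log\frac{\nu_y}{\nu_{j,y}}-\nu_y+\nu_{j,y}\Big)+\eta\nu_y\hat m_j(y)\Big]\\&=\mathbb E_{\nu_j}\big[\omega\,(1-e^{-\eta\hat m_j/\omega})\big]\\&\ge\eta\langle\nu_j,\hat m_j\rangle-\eta^2\,\mathbb E_{\nu_j}[\hat m_j^2/\omega].\end{aligned}$$
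By the definition of $\mathcal E$, the subtracted term is at most $\eta\beta Y_j(X_j)^2$. Sum over $j$, bound the final value by evaluating at $\nu^*$, and use (12). We obtain
$$\sum_j\langle\nu_j-\nu^*,\hat m_j\rangle\le\frac{Ch\log(2dn)}\eta+\beta\sum_jY_j(X_j)^2.\tag{14}$$

It remains to remove the estimates. Under the unconditioned Gaussian, $\mathbb Ek_y(Z)=0$, so the shift $c_j$ has no effect on $m_{f_j}$. Also $|c_j|\le2$. By Cauchy–Schwarz and the crude bounds of Step 2, conditioning on $\mathcal E$ changes the relevant expectations negligibly. Thus $\mathbb E_j\hat m_j(y)-m_{f_j}(y)$ is negligible, and so is $\langle q_j,F_j\rangle-\mathbb E_jf_j(\tilde X)$.

Choose $L=C\log(2dn)$, with $C$ large enough that the negligible errors total at most $1/n$ per step. Average (13) over $y\sim\nu^*$ and combine it with (9) and (14). This proves (2) with
$$\Lambda=O\big(h\log(2dn)\,L/\sigma^2\big)=O\big(d^3\log^4(2dn)\big).\qquad\square$$

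### C.3 Partial Monitoring

**Proof of Theorem 7.** Apply Theorem 3 with $n=\lceil R_*\rceil$. By the definition of $R_*$, we have $(r^{2p+1}V)^{1/(p+2)}\le R_*$. Since $1\le V\le T$, we also have $R_*\ge(VT)^{1/3}$ and $R_*\ge\sqrt T$. These give $\sqrt{rV}\le R_*$ and $r\le R_*$. $\square$

**Proof of Theorem 8.** We may assume that $T\ge2K$ and $|\mathcal A|\ge2$. Divide time into $T'=\lfloor T/K\rfloor$ groups of $K$ rounds. For each group $u$, draw an independent uniform assignment of the $K$ actions to its rounds. Let $y_{u,j}$ be the outcome in the round assigned to action $j$, and define
$$\tilde\ell_u(i)=\sum_jg_i\big(j,H(j,y_{u,j})\big),\qquad i\in\mathcal A .$$
These vectors are bounded by a constant of the game. By (5), $\mathbb E\tilde\ell_u(i)$ is the average loss of $i$ on the group, up to a term that does not depend on $i$.

If the outcome is constant across groups $u-1$ and $u$, then $\tilde\ell_u=\tilde\ell_{u-1}$. So, after rescaling to $[0,1]$, every coordinate has $V_1\le2S$.

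Run the prediction algorithm of Theorem 3 on this sequence, which is oblivious given the assignments. When it requests a label, play the group's assignment, which reveals $\tilde\ell_u$. Otherwise play its chosen action throughout the group.

Its choice for group $u$ is independent of that group's assignment. The regret in the original game is therefore
$$O\big(n+\sqrt{rS}+rS^{1/3}+r\big),\qquad r=T'/n .$$
Take $n=\min\{T',\lceil S^{1/6}\sqrt T\rceil\}$. Then $r\le S^{-1/6}\sqrt T$. Since $S\le T$, every term is $O(S^{1/6}\sqrt T)$. $\square$

## D Lower Bound Proofs

**Proof of Lemma 9.** *The sequence.* Divide the first $2\tau m$ rounds into $m$ cells of length $2\tau$. If $t$ is the $s$-th round of its cell, put $\phi_t=\min\{s,2\tau-s\}/\tau$. These weights sum to $\tau$ on each cell.

Draw $I$ uniformly from $[K]$. Given $I$, draw independent bits $Z_{u,i}$ for each cell $u$ and arm $i$, with means $\rho(1-\Delta\mathbf 1\{i=I\})$. Call cell $u$ *live* if $\sum_{u'<u}Z_{u',I}<M$. On live cells set $\ell_t(i)=\phi_tZ_{u,i}$. All other losses are zero.

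Each bump contributes $\tau$ to the loss and at most $2\tau^{1-p}$ to $V_p$. A best arm has no more bumps than $I$. Arm $I$ has at most $M$ bumps, and none if $\Delta=1$. This proves the first claim.

*The benefit of a label.* Call a round *fresh* if no label was requested earlier in its cell. Condition on $I$, on the earlier cells and on the learner's randomness. This determines whether the cell is live, which of its rounds are fresh, and the actions in those rounds. The bits of the cell retain their original law.

In a fresh round of a live cell, the learner's conditional mean loss is therefore $\phi_t\rho(1-\Delta\mathbf 1\{x_t=I\})$. In any other round of that cell its loss is nonnegative, and so falls short of this expression by at most $\rho\phi_t$.

The rounds that are not fresh lie in at most $N$ cells. Their weight per cell is at most $\tau$, and it is zero if $\tau=1$. Comparing with arm $I$ gives
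$$\mathbb E\,\mathrm{Reg}\ge\rho\Delta\sum_t\phi_t\,\mathbb P(t\text{ is in a live cell},\ x_t\ne I)-\rho\tau\mathbf 1\{\tau>1\}\mathbb EN.\tag{15}$$

*Identifying the arm.* Consider an ideal experiment in which every cell is live and requests after the $n$-th are answered with zeros. Let $P_i$ be the law of the history given $I=i$, including the bit or bits behind each genuine label. Let $P_0$ be the law when all means equal $\rho$. We show that
$$\bar P=\frac1K\sum_iP_i(x_t=i)\le\frac34 .$$
We use the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ for Bernoulli distributions.

- *Prediction.* The chain rule gives $\mathrm{KL}(P_i\|P_0)\le2n\rho\Delta^2\le(\log K)/32$. By data processing and convexity, $\mathrm{kl}(\bar P,1/K)\le(\log K)/32$. On the other hand, $\mathrm{kl}(3/4,1/K)\ge(\log K)/6$. This is a direct calculation for $K=2$, and for $K\ge3$ it follows from $\mathrm{kl}(3/4,1/K)\ge\frac34\log K-0.57$.
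- *Bandits with $\Delta\le1/2$.* Let $N_i$ count the genuine labels spent on arm $i$. Then $\mathrm{KL}(P_0\|P_i)\le4\rho\Delta^2\,\mathbb E_0N_i$. Pinsker's and Jensen's inequalities give $\bar P\le1/K+\sqrt{2n\rho\Delta^2/K}\le3/4$.
- *Bandits with $\Delta=1$.* Couple $P_0$ and $P_i$ until a label on arm $i$ has a nonzero bit. Their total variation distance is at most $\rho\,\mathbb E_0N_i$. Hence $\bar P\le1/K+\rho n/K\le3/4$.

The real and ideal experiments choose the same $x_t$ if the cell of $t$ is live and $N\le n$. By Markov's inequality, the cell fails to be live with probability at most $\rho m/M\le1/8$. Each probability in (15) is thus at least $(\frac18-\mathbb P(N>n))_+$. Finally, $\sum_t\phi_t=m\tau\ge T/4$. $\square$

**Proof of Theorem 10.** First apply Lemma 9 with $\tau=\Delta=1$ and $\rho=\min\{1/2,\Lambda_0/(64n)\}$. This gives
$$\mathfrak R_p(T,n,V)\ge\min\{T,r\Lambda_0\}/2048.\tag{16}$$

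Next define
$$R_{\max}=\frac1{60}\min\Big\{T\sqrt{\Lambda_0/n},\ \max\big\{\sqrt{r\Lambda_0V},\ (r^{2p+1}\Lambda_0^{p+1}V)^{1/(p+2)}\big\}\Big\}.$$
Call $R$ *admissible* if $4r\Lambda_0\le R\le R_{\max}$. For admissible $R$, choose
$$\rho=\frac{R^2}{r\Lambda_0T},\qquad\Delta=\frac{r\Lambda_0}{8R},\qquad\tau=\max\Big\{1,\Big\lfloor\frac{r^2\Lambda_0}{512R}\Big\rfloor\Big\}.$$
Then $\rho,\Delta\le1/2$, $n\rho\Delta^2=\Lambda_0/64$ and $\tau\le\min\{r,T/2\}$, so Lemma 9 applies.

We check the path length. We have $\rho m\ge R^2/(4r^2\Lambda_0)\ge1$, so $M\le9\rho m$. We also have $\tau\ge\max\{1,r^2\Lambda_0/(1024R)\}$. Therefore
$$2M\tau^{1-p}\le\frac{9R^2}{r\Lambda_0\tau^p}\le\min\Big\{\frac{9R^2}{r\Lambda_0},\ \frac{9\cdot1024^pR^{p+2}}{r^{2p+1}\Lambda_0^{p+1}}\Big\}\le V .$$
The last step uses $9\cdot1024^p\le60^{p+2}$ for $p\le2$.

Since $\rho\Delta T=R/8$, and $\rho\tau\le R/(512n)$ when $\tau>1$, the lemma yields
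$$\mathbb E\,\mathrm{Reg}\ge\frac R{32}\Big(\frac18-\mathbb P(N>n)\Big)_+-\frac R{512n}\,\mathbb EN.\tag{17}$$
For a learner with budget $n$, this is at least $R/512$. Some fixed sequence attains at least this average.

Now $\Psi_p(\Lambda_0)\le\min\{T,\,120R_{\max}+r\Lambda_0\}$. If $R_{\max}$ is admissible, (17) proves the theorem. Otherwise (16) does.

For convex bandits, map $\mathcal X$ affinely onto the set of mixtures of two experts, and use the induced linear losses. A convex bandit learner then gives a learner for two-expert prediction with the same expected regret. $\square$

**Proof of Theorem 11.** Take $n=\lceil R_*\rceil$. Since $R_*\le T^{2/3}$ and $n\le2R_*$, we have $R_{\max}\ge c_0R_*$ for an absolute constant $c_0\in(0,1]$. Moreover $R_*/r\ge R_*^2/T\ge V^{1/3}$. So $R=c_0R_*$ is admissible once $V\ge V_0$.

By (17), every learner satisfies
$$\mathbb E[\mathrm{Reg}+N]\ge\frac R{32}\Big(\frac18-\mathbb P(N>n)\Big)_++\frac{\mathbb EN}2\ge\frac R{512}.$$
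For the last inequality, use the first term if $\mathbb P(N>n)\le1/16$, and the second term otherwise.

For the finite game, let the outcomes be $z\in\{0,1\}^2$. Actions $i=1,2$ have loss $z_i/2$ and a constant signal. Action 3 has loss 1 and reveals $z$. Condition (5) holds.

A learner for this game gives a two-expert learner with priced labels: replace action 3 by a labelled play of expert 1. The regret in the game is at least $(\mathrm{Reg}+N)/2$.

Repeat the argument above with $K=2$, $p=1$ and $V=S/2$, making two changes in Lemma 9.

- Let $\phi_t$ equal 1 on the first half of each cell and 0 on the second half.
- Call a cell live if fewer than $2M$ earlier cells contain a bump of either arm.

The weights still sum to $\tau$ on each cell, and rounds that are not fresh still have zero weight when $\tau=1$. A cell still fails to be live with probability at most $1/8$. Hence (17) is unchanged. The loss vectors now lie in $\{0,1\}^2$, and they change at most $4M\le2V=S$ times. $\square$

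**Proof of Proposition 12.** Put $\Delta=K/(256R_0)$, and let arm 1 always have loss $1/2$. In the first experiment, the other arms have independent Bernoulli$(1/2+\Delta)$ losses for $V$ rounds, and loss 1 afterwards. Since $V\le T/2$, arm 1 is a best arm.

Let $N_i$ count the plays of arm $i$ in the first $V$ rounds. The assumption gives $\Delta\sum_{i\ge2}\mathbb E_0N_i\le R_0$. So some $i\ge2$ has $\mathbb E_0N_i\le2R_0/(\Delta K)$.

In the second experiment, arm $i$ has mean $1/2-\Delta$ during those rounds, and all later losses are $1/2$. Every arm then has $V_p\le V$. The divergence between the two histories up to round $V$ is at most $16\Delta^2\,\mathbb E_0N_i\le1/8$. By Pinsker's inequality, $\mathbb E_iN_i\le\mathbb E_0N_i+V/4$. The expected regret in the second experiment is therefore at least
$$\Delta\big(V-\mathbb E_iN_i\big)\ge\frac34\Delta V-R_0\ge\frac{KV}{400R_0}-R_0 .\qquad\square$$
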